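# LINEAR PROGRAMMING IN POLYNOMIAL TIME BY REWEIGHTED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

A SHORT proof is given of Khachiyan's theorem that linear programs with integer coefficients can be solved exactly in time polynomial in their binary length.

## Introduction

Let $A$ be an integer $m\times n$ matrix and let $b$, $c$ be integer vectors. The linear programming problem is

$$c^Tx\to\max,\qquad Ax\leqslant b,\qquad x\in R^n. \tag{0.1}$$

Write $L$ for the number of bits in the record of $A,b,c$, at least one bit being charged to each coefficient. To solve (0.1) means to find an exact optimal point and the optimal value, or else to report correctly that the constraints are incompatible or that the objective is unbounded. Khachiyan [1] proved that a deterministic Turing machine can do this in time polynomial in $L$.

We prove this theorem by an algorithm with a single loop. Each pass solves a least-squares problem and multiplies one weight by a fixed number $1+\varepsilon$. A variable whose weight has become too large is set to zero. The analysis rests on the inequality $(r+\varepsilon)^2\leqslant r^2+\varepsilon^2$, valid for $r\leqslant0$ and $\varepsilon>0$.

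Section 1 bounds the size of solutions. The algorithm is described in Section 2, its correctness is proved in Section 3, and its labour is estimated in Section 4. The theorem is deduced in Section 5. Besides elementary linear algebra we use only two classical facts, stated where they are needed: the polynomial solvability of linear *equations*, and the duality theorem.

*Note 1.* The proof in [1] requires volume estimates for ellipsoids, an analysis of rounding errors, and separate procedures for recovering an exact solution. Interior-point methods [2], even in the elementary account [3], require an auxiliary starting problem, an analysis of the Newton step, and a final rounding. A Newton method designed to keep the numbers short is given in [4]. A strongly polynomial algorithm has recently been announced (see the account and improvement in [5]); this is a stronger result with a far more involved proof.

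The simplest earlier proofs that we know, and the closest to ours, use Chubanov's method of projection and rescaling [6] and its relatives [7–9]. They alternate an inner iterative procedure with an outer rescaling step. Here these two levels are replaced by one update and one invariant. A detailed comparison is made in the Conclusion.

*Note 2.* The search for a non-negative kernel vector of maximal support, and the removal of a variable once its scale passes a threshold, are taken from [6, 7, 9]. Lemma 1 is the classical estimate for basic solutions. The calculation in Lemma 3 is modelled on the perceptron argument [10]. Least squares in relative errors go back to Dikin [11], and multiplicative reweighting of least-squares problems is familiar from approximation algorithms such as [12]. What appears to be new is the use of one vector of weights both as the perceptron iterate and as the scaling.

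*Note 3.* The theorem of [1] asserts polynomial solvability, and we prove it without any assumption on rank, boundedness, degeneracy or interior points. The particular operation counts and word lengths also obtained in [1] are not reproduced; our estimates are larger.

## 1. Size of the solutions

In Sections 1–4, $B$ is an arbitrary integer $d\times N$ matrix with columns $B_1,\dots,B_N$, and

$$C=\{z\in R^N\mid Bz=0,\ z\geqslant0\},\qquad H=\prod_{j=1}^N\bigl(1+\|B_j\|_1\bigr), \tag{1.1}$$

where $\|\cdot\|_1$ is the sum of the moduli of the components. The support of a vector is the set of indices of its non-zero components. We seek a vector of $C$ of *maximal support*, i.e. one whose support contains that of every other vector of $C$.

**Lemma 1**

If some vector of $C$ has a positive $i$-th component, then there is a $z\in C$ with

$$z_i\geqslant1,\qquad z_1+\dots+z_N\leqslant H. \tag{1.2}$$

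*Proof.* Among the $z\in C$ with $z_i>0$, take one whose support $S$ is smallest. The columns $B_j$, $j\in S\setminus\{i\}$, are linearly independent. For otherwise $Bv=0$ for some $v$ which is supported in $S\setminus\{i\}$ and has a positive component. With $\theta=\min\{z_j/v_j\mid v_j>0\}$, the vector $z-\theta v$ would then lie in $C$ and have the same $i$-th component and a smaller support.

Choose $|S|-1$ rows in which these columns form a non-singular matrix. For $j\in S$, let $\Delta_j$ be the modulus of the determinant formed by the chosen rows and the columns $S\setminus\{j\}$, the empty determinant being 1. Then $\Delta_i$ is a positive integer. Scale $z$ so that $z_i=\Delta_i$. Since $Bz=0$ and $z\geqslant 0$, Cramer's rule gives $z_j=\Delta_j$ for all $j\in S$. Finally,

$$\Delta_j\leqslant\prod_{h\in S\setminus\{j\}}\|B_h\|_1 ,$$

and for different $j$ these products are different terms in the expansion of $H$. This proves (1.2).

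## 2. Description of the reweighting algorithm

Let $\ell$ be the least integer with $2^\ell>2H$, and put

$$M=4N\ell,\qquad \varepsilon=1/M. \tag{2.1}$$

The algorithm keeps a set $J$ of indices, a weight $w_j\geqslant1$ for each $j\in J$, and a vector $y\in R^d$. It tries to approximate the weights by the numbers $1+B_j^Ty$. The relative errors and the sum of their squares are

$$r_j=1-\frac{1+B_j^Ty}{w_j},\qquad \Phi=\sum_{j\in J}r_j^2. \tag{2.2}$$

These symbols always refer to the current $J$, $w$ and $y$. At the start $J=\{1,\dots,N\}$, all $w_j=1$, and $y=0$, so that $\Phi=0$. The following steps are repeated.

1. Replace $y$ by a vector minimizing $\Phi$, with $J$ and $w$ fixed.
2. If $r_j>0$ for all $j\in J$ (in particular, if $J$ is empty), stop and output the vector $z^*$ with $z_j^*=r_j/w_j$ for $j\in J$ and $z_j^*=0$ for $j\notin J$.
3. Otherwise take the first $i\in J$ with $r_i\leqslant0$, and multiply $w_i$ by $1+\varepsilon$.
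4. If now $w_i>2H$, remove $i$ from $J$. In either case return to step 1.

Step 1 is an ordinary least-squares problem. A minimizer exists, and the minimizers are exactly the points where the gradient of $\Phi$ vanishes:

$$\sum_{j\in J}\frac{r_j}{w_j}\,B_j=0. \tag{2.3}$$

This is a system of linear equations in $y$, and any of its solutions may be used.

## 3. Proof of termination and correctness

The idea is that $k$ executions of step 3 multiply a weight by about $e^{k\varepsilon}$, but add at most $k\varepsilon^2$ to $\Phi$. The weights can therefore become exponentially large while the approximation stays good.

**Lemma 2**

Step 3 is executed at most $M\ell$ times for each index, and so at most $NM\ell$ times in all.

*Proof.* Since $(1+1/M)^M\geqslant2$, after $M\ell$ increases a weight would be at least $2^\ell>2H$. Its index is therefore removed by then.

**Lemma 3**

Throughout the run, $\Phi\leqslant1/4$.

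*Proof.* Initially $\Phi=0$, and steps 1 and 4 cannot increase $\Phi$. Step 3 changes only the error $r_i\leqslant0$, and by (2.2) replaces it with $(r_i+\varepsilon)/(1+\varepsilon)$. Since

$$\left(\frac{r_i+\varepsilon}{1+\varepsilon}\right)^2\leqslant(r_i+\varepsilon)^2\leqslant r_i^2+\varepsilon^2,$$

this step adds at most $\varepsilon^2$ to $\Phi$. By Lemma 2 and (2.1), $\Phi\leqslant NM\ell\,\varepsilon^2=1/4$.

**Lemma 4**

The output $z^*$ is a vector of $C$ of maximal support.

*Proof.* By (2.3) and the test in step 2, $z^*$ belongs to $C$ and its support is the final set $J$. It is thus enough to show that, at all times, every vector of $C$ vanishes outside $J$.

This is true at the start. Suppose it is true when step 4 is about to remove an index $i$, so that $w_i>2H$. Assume that some vector of $C$ has a positive $i$-th component, and take $z\in C$ as in Lemma 1. By Lemma 3 we have $r_j\leqslant1/2$, i.e. $w_j\leqslant2(1+B_j^Ty)$, for all $j\in J$. Since $z\geqslant0$ vanishes outside $J$ and $Bz=0$,

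$$w_i\leqslant\sum_{j\in J}w_jz_j\leqslant2\sum_{j\in J}(1+B_j^Ty)\,z_j=2\sum_{j\in J}z_j\leqslant2H.$$

This is a contradiction. Hence the assertion remains true after $i$ is removed, and the lemma is proved.

## 4. Estimate of the labour

We use the following result on Gaussian elimination ([13]; see also [14], Section 3.3). *A rational solution of a compatible system of linear equations with integer coefficients can be found in time polynomial in the binary length of the system.* In particular, the solution found has polynomial length.

**Lemma 5**

With exact rational arithmetic, the algorithm runs in time polynomial in the binary length of $B$.

*Proof.* By (1.1), with $B_{hj}$ denoting the elements of $B$,

$$\ell\leqslant2+\log_2H\leqslant2+\sum_{h,j}\log_2(1+|B_{hj}|). \tag{4.1}$$

Hence $\ell$, $M$ and $K=M\ell$ are polynomially bounded. By Lemma 2 there are at most $NK+1=4N^2\ell^2+1$ passes, and every weight has the form $(1+1/M)^k$ with $0\leqslant k\leqslant K$. Written out, system (2.3) is

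$$\Bigl(\sum_{j\in J}w_j^{-2}B_jB_j^T\Bigr)y=\sum_{j\in J}\bigl(w_j^{-1}-w_j^{-2}\bigr)B_j .$$

After multiplication by $(M+1)^{2K}$, its coefficients are integers of modulus at most $NH^2(M+1)^{2K}$. They thus have $O(K\log M)$ bits in every pass; notice that the system does not involve the previous value of $y$. So step 1 takes polynomial time and yields a $y$ of polynomial length. Steps 2–4 only evaluate and compare fixed rational expressions in $y$, $w$, $B$, $\varepsilon$ and $H$. The lemma is proved.

## 5. Polynomial solvability of linear programming

First consider a system of inequalities $Ax\leqslant b$ with integer coefficients. Apply the algorithm to the matrix $B=(A,\,-A,\,I,\,-b)$, where $I$ is the identity matrix. The cone $C$ then consists of the non-negative vectors $z=(u,v,s,\tau)$ such that

$$A(u-v)+s=\tau b. \tag{5.1}$$

Every solution $x$ of the system gives a vector of $C$ with $\tau=1$: take for $u$ and $v$ the positive and negative parts of $x$, and put $s=b-Ax$. Conversely, every vector of $C$ with $\tau>0$ gives the solution $x=(u-v)/\tau$. By Lemma 4, the system is compatible if and only if the output has $\tau>0$, and in that case the output supplies an exact solution. By Lemma 5 this takes polynomial time.

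For problem (0.1) we use the duality theorem ([14], Chapter 7). *If $Ax\leqslant b$ is compatible and $c^Tx$ is bounded above on its solutions, then the system*

$$Ax\leqslant b,\qquad A^T\lambda=c,\qquad\lambda\geqslant0,\qquad b^T\lambda\leqslant c^Tx \tag{5.2}$$

*has a solution $(x,\lambda)$.* Conversely, if $(x,\lambda)$ satisfies (5.2), then $x$ is optimal, because $Ax'\leqslant b$ implies

$$c^Tx'=\lambda^TAx'\leqslant\lambda^Tb\leqslant c^Tx.$$

We therefore run the algorithm at most twice. The first run tests the constraints $Ax\leqslant b$. If they are compatible, the second run is applied to (5.2), with each equation written as two inequalities; this system has length polynomial in $L$. If (5.2) is incompatible, the objective is unbounded. Otherwise we obtain an optimal point $x$ and the optimal value $c^Tx$. We have proved:

**Theorem** (Khachiyan)

There is a deterministic algorithm which, given any problem (0.1) with integer coefficients, decides whether it is incompatible, unbounded or has an optimum, and in the last case finds an exact optimal point and the optimal value. Its running time on a Turing machine is bounded by a polynomial in $L$.

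*Note 4.* In both runs $N=O(m+n)$, and $\ell=O(L)$ by (4.1). Thus (0.1) is reduced to $O((m+n)^2L^2)$ systems of linear equations, each with $O(m+n)$ unknowns.

## Conclusion

Our proof shares with the projection and rescaling proofs [6–9] the estimate for basic solutions, the solution of linear equations, and the reduction of optimization to inequalities. The difference lies in the core of the argument. In its simplest form (the perceptron scheme of [8]), that method needs three further parts:

1. an inner iteration, with its own vector of variables, stopping rule and convergence estimate;
2. a proposition which turns an unsuccessful inner run into a bound on one coordinate;
3. an outer iteration, which rescales that coordinate, restarts the inner one, and has its own count of progress.

Here their place is taken by the single update in step 3 and the single invariant $\Phi\leqslant1/4$. Termination is built into the algorithm, and correctness is one chain of inequalities. No volumes, square roots, barrier functions or rounded numbers occur, and the system is never perturbed.

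The price is paid in efficiency and scope. Our bound on the number of passes is quadratic in $L$, whereas the compatibility test of [1] makes $O(n^2L)$ iterations on numbers of $O(L)$ bits. Moreover, the algorithm keeps a weight for each constraint. Unlike the ellipsoid method, it therefore needs the constraints to be listed explicitly.

## REFERENCES

1. KHACHIYAN, L. G., Polynomial algorithms in linear programming, *U.S.S.R. Comput. Maths. Math. Phys.*, **20**, No. 1, 53–72, 1980.

2. KARMARKAR, N., A new polynomial-time algorithm for linear programming, *Combinatorica*, **4**, 373–395, 1984.

3. MEHLHORN, K., and SAXENA, S., A still simpler way of introducing the interior-point method for linear programming, arXiv:1510.03339, 2015.

4. CHAN-HON-TONG, A., Solving linear programming while tackling number representation issues, *Proc. ICORES 2022*, SciTePress, 2022.

5. LI, Y., TANG, J., and FANG, C., Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390, 2026.

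6. CHUBANOV, S., A polynomial projection algorithm for linear feasibility problems, *Math. Programming*, **153**, 687–713, 2015.

7. VÉGH, L. A., and ZAMBELLI, G., A polynomial projection-type algorithm for linear programming, arXiv:1307.4334, 2013.

8. PEÑA, J., and SOHEILI, N., Solving conic systems via projection and rescaling, arXiv:1512.06154, 2015.

9. DADUSH, D., VÉGH, L. A., and ZAMBELLI, G., Rescaling algorithms for linear conic feasibility, arXiv:1611.06427, 2016.

10. NOVIKOFF, A. B. J., On convergence proofs on perceptrons, *Proc. Symposium on the Mathematical Theory of Automata*, **12**, 615–622, 1962.

11. DIKIN, I. I., Iterative solution of problems of linear and quadratic programming, *Dokl. Akad. Nauk SSSR*, **174**, 747–748, 1967.

12. CHRISTIANO, P., KELNER, J. A., MĄDRY, A., SPIELMAN, D. A., and TENG, S.-H., Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs, *Proc. 43rd ACM Symposium on Theory of Computing*, 273–282, 2011.

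13. EDMONDS, J., Systems of distinct representatives and linear algebra, *J. Res. Nat. Bur. Standards*, **71B**, 241–245, 1967.

14. SCHRIJVER, A., *Theory of linear and integer programming*, Wiley, Chichester, 1986.
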